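# A SARD THEOREM WITH POLYNOMIAL BOUNDS AND THE SAA METHOD FOR RANDOMLY PERTURBED NONLINEAR VERTICAL COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sample average approximation (SAA) method for stochastic nonlinear vertical complementarity problems, which include square systems of nonlinear equations. The expected maps have bounded Lipschitz Jacobians on a ball, and each carries a small independent Gaussian affine perturbation. No monotonicity, nonsingularity or bound on the number of solutions is assumed. We prove that, with high probability, if a prescribed compact set contains a sufficiently accurate approximate solution, then near that set there is an exact solution whose condition number is polynomial in the dimension and the other parameters. For Lipschitz sampling errors with a square integrable modulus, polynomially many samples then give exact SAA solutions close to this solution. They also recover all but a small fraction of the solution set at any given resolution. Examples show that neither the linear part of the perturbation nor the exceptional fraction can be dropped.

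**AMS Subject Classification:** 90C33, 90C15, 90C31, 58K05

**Key Words:** sample average approximation, vertical complementarity problem, smoothed analysis, quantitative Sard theorem

## 1. Introduction

Consider the stochastic vertical complementarity problem

$$\min\{G^1(x),\dots,G^k(x)\}=0,\qquad G^s(x)=\mathbb E[f^s(x,\xi)],\tag{1}$$

where $x\in\Re^n$, each $f^s$ takes values in $\Re^n$, $\xi$ is a random vector, and the minimum is componentwise. For $k=1$ this is a system of equations. For affine maps it is the stochastic form of the extended vertical linear complementarity problem [8]. Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, the sample average approximation (SAA) of (1) is

$$\min\{\widehat G_N^1(x),\dots,\widehat G_N^k(x)\}=0,\qquad \widehat G^s_N(x)=\frac1N\sum_{l=1}^N f^s(x,\xi^l).\tag{2}$$

One wants to know whether (2) has a solution near a solution of (1), and how large $N$ must be. The standard answers assume a regularity or monotonicity property of (1), see [4, 9, 10]. For expected value equality constraints, another approach is to relax the sampled equations [11].

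Zhang, Shan and Chi [18] considered the problem $\min\{M_1x+q_1,M_2x+q_2,x\}=0$. Their Theorem 3 states that, if $M_1$ and $M_2$ are symmetric positive definite, every solution is almost surely a limit of SAA solutions. The proof combines a Lipschitz local inverse with Brouwer's theorem. However, positive definiteness does not provide that inverse, and Example 1 below contradicts the statement.

We ask whether such an inverse exists, with useful constants, for *most* problems near any given one. This is the viewpoint of smoothed analysis [14]. Sard's theorem [13] gives nonsingular Jacobians after almost every constant perturbation. Its quantitative versions [17] lose factors exponential in $n$, and Example 2 shows that constant perturbations cannot avoid this.

Polynomial smoothed bounds are known for linear equations [12], linear programs [5], zero-sum games [1] and binary optimization [2]. They are also known on average over the complex zeros of a polynomial system with all coefficients perturbed [3], where the number of zeros is almost surely constant. For real polynomial systems, the bounds in [6] concern all zeros at once and are exponential in $n$.

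We obtain polynomial bounds for arbitrary real maps with bounded Lipschitz Jacobians, using only a Gaussian *affine* perturbation. With high probability, an approximate solution in a prescribed compact set forces a well conditioned exact solution near that set (Theorem 5). To our knowledge this is new even for $k=1$. Theorem 6 extends it to most of the solution set, and Theorem 7 gives a polynomial sample size for (2).

Every map in the minimum is perturbed, including the map $x$ if it occurs. The exponents are large and have not been optimized. The results concern conditioning and sample size, not the cost of solving (2).

The difficulty is that there may be exponentially many approximate solutions, so a union bound over them is too weak. We instead move the data along one of polynomially many fixed lines or planes and show that some approximate solution improves. The main step changes two entries in one column of the Jacobian, and it leaves at most one small singular value. The problem then reduces to a scalar equation on a curve. Our treatment of inactive inequalities follows the isolation idea in [2], Lemma 4 uses a submatrix of maximal volume as in [7], and Theorem 6 uses random subfamilies as in [15]. The final use of Brouwer's theorem is as in [18].

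Section 2 contains the theorems and their proofs. Section 3 tests the hypotheses on three examples.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(x,r)$ for a closed ball, $e_i$ for a coordinate vector and $\mathcal JG$ for a Jacobian. The singular values of a square matrix $C$ are $s_1(C)\le s_2(C)\le\cdots$. Put $m=kn$ and stack the maps into $G=(G_1,\dots,G_m)$, and likewise $f$ and $\widehat G_N$. The left side of (1) is denoted by $\min G(x)$. A *basis* is a set $I\subset\{1,\dots,m\}$ that selects one component in each of the $n$ rows of the minimum.

**Definition 1.** A point $\bar x$ is a *$\Gamma$-regular solution* of (1) if, for some basis $I$,

$$G_I(\bar x)=0,\qquad G_i(\bar x)\ge 1/\Gamma\ \ (i\notin I),\qquad \|\mathcal JG(\bar x)\|\le\Gamma,\qquad \|\mathcal JG_I(\bar x)^{-1}\|\le\Gamma .$$

## 2. Main Results

We first study the true problem under the following model.

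**Assumption 1.** We have $n\ge2$ and $G(x)=F(x)+Ax+b$. The map $F$ is deterministic and continuously differentiable, with

$$\|\mathcal JF(x)\|\le H,\qquad \|\mathcal JF(x)-\mathcal JF(y)\|\le H\|x-y\|\qquad\text{on } B(0,R+1).$$

The entries of $\theta=(A,b)$ are independent $N(0,\sigma^2)$ variables, where $0<\sigma\le1$.

We regard $\theta$ as a vector in $\Re^{m(n+1)}$. Throughout, $T$ is any number satisfying

$$T\ge\max\{10^4,\ m,\ H,\ R+1,\ 1/\sigma\}.\tag{3}$$

Three lemmas are needed.

**Lemma 2.** *Let $E\subset\Re^{m(n+1)}$ be closed and let $\alpha>0$.*

*(i) Let $d\ne0$ and $0<\omega\le\infty$. The probability that $\theta\notin E$, while $\theta+ud\in E$ for all $u\in[0,\omega)$ outside a set of measure at most $\alpha$, is at most $\alpha(1/\omega+\|d\|/\sigma)$.*

*(ii) Let $d_1,d_2$ be nonzero orthogonal vectors of equal length. The probability that $\theta\notin E$, while $\theta+w_1d_1+w_2d_2\in E$ whenever $\|w\|\ge\alpha$, is at most $\alpha^2\|d_1\|^2/(2\sigma^2)$.*

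*Proof.* (i) Condition on the line through $\theta$ parallel to $d$. The parameter $u$ on this line is normal with standard deviation $\sigma/\|d\|$. The event meets each interval of length $\omega$ in measure at most $\alpha$, as one sees by applying its definition at points tending to the infimum of that intersection.

If $\omega=\infty$, the claim follows at once. Otherwise, divide the line into intervals of length $\omega$, starting at the mean. The suprema of the density on these intervals sum to at most $1/\omega+2\|d\|/(\sigma\sqrt{2\pi})$.

(ii) On each plane parallel to $d_1$ and $d_2$, the event lies in a disc of radius $\alpha$ in the coordinates $w$. The conditional density of $w$ is at most $\|d_1\|^2/(2\pi\sigma^2)$. □

For $\mu>0$ and an $n\times n$ matrix $C$, define

$$\Phi(C)=\det(CC^T+\mu^2\mathrm{Id})=\prod_{l=1}^n\big(s_l(C)^2+\mu^2\big).$$

**Lemma 3.** *Suppose $s_2(C)\le\mu$. Then there are a unit vector $v$ with $\|Cv\|\le\mu$, an index $j$ with $|v_j|\ge n^{-1/2}$, and indices $i\ne i'$ such that*

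$$\Phi(C+we_j^T+Z)\ge2\Phi(C)$$

*whenever $w\in\operatorname{span}\{e_i,e_{i'}\}$, $\|w\|\ge5n^{3/2}\mu$ and $\|Z\|\le\mu/(2n)$.*

*Proof.* Let $v$ be a unit right singular vector for $s_1(C)$, and let $j$ maximize $|v_j|$. Let $c$ be column $j$ of $C$. Put $S=CC^T-cc^T+\mu^2\mathrm{Id}$ and $|y|_S^2=y^TS^{-1}y$. For every $w$,

$$\Phi(C+we_j^T)=\det S\,\big(1+|c+w|_S^2\big).\tag{4}$$

The number $\det S$ is the value of $\Phi$ after column $j$ is replaced by zero. The cofactor formula therefore gives

$$\det S=\mu^2\,\Phi(C)\,\big[(C^TC+\mu^2\mathrm{Id})^{-1}\big]_{jj}\ge\frac{v_j^2}{2}\Phi(C)\ge\frac{\Phi(C)}{2n}.$$

Taking $w=0$ in (4), we obtain $|c|_S\le\sqrt{2n}$.

Let the columns of the $n\times2$ matrix $W$ be orthonormal left singular vectors for $s_1(C)$ and $s_2(C)$. Then

$$S^{-1}\succeq(CC^T+\mu^2\mathrm{Id})^{-1}\succeq WW^T/(2\mu^2).$$

By the Cauchy–Binet formula, some two rows $i,i'$ of $W$ have determinant at least $\sqrt2/n$ in absolute value. This submatrix has norm at most one, so its least singular value is at least $\sqrt2/n$. For $w$ as in the statement, it follows that

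$$|w|_S\ge\frac{\|w\|}{n\mu}\ge3\sqrt{2n}.$$

Hence $|c+w|_S^2\ge8n$, and (4) yields $\Phi(C+we_j^T)\ge4\Phi(C)$.

Finally, $s\mapsto\log(s^2+\mu^2)$ has Lipschitz constant $1/\mu$, and adding $Z$ moves each singular value by at most $\|Z\|$. So it changes $\log\Phi$ by at most $1/2<\log2$. □

**Lemma 4.** *Let $g:B(x,r)\to\Re^n$ have an $H$-Lipschitz Jacobian. Suppose that*

$$s_2(\mathcal Jg(x))\ge\mu,\qquad Hr\le\frac{\mu}{2n},\qquad \|g(x)\|\le\delta\le\frac{\mu r}{8n},\qquad 0<\ell\le\frac{r}{16\sqrt n}.$$

*Then there are indices $i,j$ and a $C^1$ curve $y:[x_j-\ell,x_j+\ell]\to B(x,r)$, with $y_j(\lambda)=\lambda$, such that:*

*(a) all components of $g$ other than $g_i$ vanish on the curve;*

*(b) on the curve, $\mathcal Jg$ with row $i$ and column $j$ deleted has least singular value at least $\mu/(2n)$;*

*(c) $|g_i(y(x_j))|\le2\sqrt n\,\delta$.*

*Proof.* Put $C=\mathcal Jg(x)$. Choose $i,j$ so that the matrix $D$ obtained by deleting row $i$ and column $j$ has maximal $|\det D|$. The adjugate of $C$ has norm $s_2(C)\cdots s_n(C)$, so $|\det D|\ge s_2(C)\cdots s_n(C)/n$. The $n-2$ largest singular values of $D$ have product at most $s_3(C)\cdots s_n(C)$. Thus $s_1(D)\ge\mu/n$, and (b) holds on all of $B(x,r)$.

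Divide column $i$ and row $j$ of the adjugate by their common entry, which is largest in absolute value. This gives vectors $v,w$ with

$$v_j=w_i=1,\qquad \|v\|,\|w\|\le\sqrt n,\qquad Cv\in\Re e_i,\qquad C^Tw\in\Re e_j .$$

Let $\tilde g$ be $g$ without its $i$th component. For $|u|\le\ell$, consider

$$\Psi_u(z)=z-D^{-1}\tilde g(x+ue_j+z),\qquad z\in e_j^\perp,\quad \|z\|\le r/2 .$$

Its Lipschitz constant is at most $nHr/\mu\le1/2$. Since $Cv\in\Re e_i$, we have $\|D^{-1}\mathcal J\tilde g(x)e_j\|\le\|v\|\le\sqrt n$. Consequently

$$\|\Psi_u(0)\|\le\frac{n\delta}{\mu}+\sqrt n\,|u|+\frac{nHu^2}{2\mu}<\frac r4 .$$

So $\Psi_u$ has a unique fixed point $z(u)$, and it lies in the interior of the domain. By the implicit function theorem, $z(\cdot)$ is $C^1$. The curve $y(x_j+u)=x+ue_j+z(u)$ satisfies (a).

We also have $\|z(0)\|\le2n\delta/\mu\le r/4$, whence $H\|z(0)\|^2/2\le\delta$. Since $w^TCz(0)=0$,

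$$|g_i(y(x_j))|=|w^Tg(x+z(0))|\le\sqrt n\,\big(\delta+H\|z(0)\|^2/2\big)\le2\sqrt n\,\delta .\qquad\square$$

We can now prove the main theorem.

**Theorem 5.** *Suppose Assumption 1 and (3) hold, and put $\Gamma=T^{240}$. Let $X\subset B(0,R)$ be a compact set that does not depend on $\theta$. Then, with probability at least $1-1/T$, the following holds. If $\|\min G(x)\|\le1/\Gamma$ for some $x\in X$, then (1) has a $\Gamma$-regular solution $\bar x$ with $\operatorname{dist}(\bar x,X)\le1/T$.*

*Proof.* Set

$$t=T^{-20},\quad \mu=t^3,\quad \rho=t^5,\quad \omega=t^7,\quad \ell=\mu/T^3,\quad \tau=T^{-4},\quad L=T^2,\quad \Lambda=\lfloor T^2\rfloor .$$

Thus $\Gamma=t^{-12}$. Let $\mathcal A$ be the event $\|A\|\le T^2/2$. Since $\mathbb E\|A\|^2\le mn\le T^2$, it fails with probability at most $4T^{-2}$. On $\mathcal A$ we have $\|\mathcal JG\|\le L$ throughout $B(0,R+1)$.

*Step 1: the inactive components.* For $0\le l\le m$, let $U_l$ be the closed set of data for which some basis $I$ and some $x\in X$ satisfy

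$$\|G_I(x)\|\le t^8,\qquad G_i(x)\ge\tau\ \ (i\notin I,\ i\le l),\qquad G_i(x)\ge-\tau\ \ (i\notin I,\ i>l).$$

If $\|\min G(x)\|\le1/\Gamma$ for some $x\in X$, then $\theta\in U_0$.

Suppose $\theta\in U_{l-1}\setminus U_l$. A witness for $U_{l-1}$ must have $l\notin I$, so raising $b_l$ by any $u\ge2\tau$ puts the data in $U_l$. By Lemma 2(i) with $\omega=\infty$, and summation over $l$,

$$\mathrm P(U_0\setminus U_m)\le2m\tau/\sigma\le2T^{-2}.\tag{5}$$

*Step 2: at most one small singular value.* For $0\le l\le\Lambda$, let $E_l$ be the closed set of data for which some basis $I$ and some $x$ satisfy

$$\begin{gathered}\operatorname{dist}(x,X)\le l\rho,\qquad \|G_I(x)\|\le(2l+1)t^8,\\ G_i(x)\ge\tau-lL\rho\ \ (i\notin I),\qquad \Phi(\mathcal JG_I(x))\ge2^l\mu^{2n}.\end{gathered}\tag{6}$$

Then $E_0=U_m$. On $\mathcal A$ we have $\Phi(\mathcal JG_I(x))/\mu^{2n}\le(2T^{124})^n<2^\Lambda$, so $E_\Lambda\cap\mathcal A$ is empty. Hence each $\theta\in U_m\cap\mathcal A$ lies in $E_l\setminus E_{l+1}$ for some $l<\Lambda$.

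Take a witness $(I,x)$ for this $l$, and suppose that $C=\mathcal JG_I(x)$ has $s_2(C)\le\mu$. Lemma 3 supplies $v$, $j$ and two rows $i,i'\in I$. Since $|v_j|\ge n^{-1/2}$, we can move $x$ by at most $\rho$ along $v$ to a point $x'$ whose coordinate $a=x'_j$ lies in $(\rho/T)\mathbb Z\cap[-T,T]$. This move changes

- $G_I$ by at most $\mu\rho+H\rho^2/2\le2t^8$;
- each other component of $G$ by at most $L\rho$;
- $\mathcal JG_I$ by at most $H\rho\le\mu/(2n)$.

Now add $w_1d_1+w_2d_2$ to the data, where

$$d_1=(e_ie_j^T,\,-ae_i),\qquad d_2=(e_{i'}e_j^T,\,-ae_{i'}).$$

The value $G(x')$ does not change, and the Jacobian gains the term $(w_1e_i+w_2e_{i'})e_j^T$. Since $T^2\ge5n^{3/2}$, Lemma 3 shows that $(I,x')$ witnesses $E_{l+1}$ for the new data whenever $\|w\|\ge T^2\mu$.

For fixed $(l,i,i',j,a)$, Lemma 2(ii) bounds the probability of this situation by

$$\frac{T^4\mu^2(1+a^2)}{2\sigma^2}\le T^8\mu^2 .$$

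There are at most $T^2\cdot T^3\cdot3T^2/\rho$ such tuples. No enumeration of $I$ or $x$ is needed. Thus, outside an event of probability at most

$$3T^{15}\mu^2/\rho=3T^{15}t,\tag{7}$$

every $\theta\in U_m\cap\mathcal A$ has a witness of (6), for some $l<\Lambda$, with $s_2(\mathcal JG_I(x))>\mu$.

*Step 3: reduction to a curve.* An *arc* consists of a basis $I$, indices $i\in I$ and $j$, and a $C^1$ curve $y$ on a closed interval of length $2\ell$, such that for every $\lambda$ in the interval:

- $y_j(\lambda)=\lambda$ and $\operatorname{dist}(y(\lambda),X)\le1/T$;
- $G_{I\setminus\{i\}}(y(\lambda))=0$, and the components outside $I$ are at least $\tau/2$;
- $\mathcal JG_I(y(\lambda))$ without row $i$ and column $j$ has least singular value at least $\mu/(2n)$.

Its *height* is $h(\lambda)=G_i(y(\lambda))$. If row $i$ of $(A,b)$ is changed, the curve remains an arc and only its height changes.

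Put $\delta_1=T^3t^8$ and define three sets of data:

- $V_1$: some arc has $\min|h|\le\delta_1$;
- $V_2$: some arc has $\min|h|\le\delta_1$ and $\max|h|\ge\omega$;
- $V_3$: some arc has a point where $h=0$ and $|h'|\ge t^5$.

These sets are closed. Indeed, implicit differentiation expresses $y'$ and $h'$ continuously in terms of $(y,\theta)$, and shows that arcs for bounded data are uniformly Lipschitz. The Arzelà–Ascoli and implicit function theorems then allow passage to the limit.

Apply Lemma 4 to $g=G_I$ at the witness from Step 2, with $r=\mu/(2T^2)$ and $\delta=3T^2t^8$. Its hypotheses follow from (3). The resulting curve stays within $\Lambda\rho+r\le t^2$ of $X$, and along it the components outside $I$ are at least $\tau-Lt^2\ge\tau/2$. Moreover $2\sqrt n\,\delta\le\delta_1$. Therefore $\theta\in V_1$.

*Step 4: from $V_1$ to $V_2$.* If $\theta\in V_1\setminus V_2$, some arc has $|h|<\omega$ everywhere. Choose $a\in\ell\mathbb Z$ within $\ell/2$ of the midpoint of its interval; then $|a|\le T$. Adding $u(e_ie_j^T,-ae_i)$ to the data replaces the height by

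$$h(\lambda)+u(\lambda-a).$$

For $u\ge4\omega/\ell$, this function is at most $-\omega$ at the left endpoint and at least $\omega$ at the right endpoint. So the new data lie in $V_2$. There are at most $3T^3/\ell$ triples $(i,j,a)$, and Lemma 2(i), applied on the whole half-line, gives

$$\mathrm P(V_1\setminus V_2)\le\frac{3T^3}{\ell}\cdot\frac{4\omega}{\ell}\cdot\frac{2T}{\sigma}\le24T^{11}t.\tag{8}$$

*Step 5: from $V_2$ to $V_3$.* Let $\theta\in V_2\setminus V_3$, and take an arc witnessing $V_2$. For some sign $\varsigma$, the function $\varsigma h$ takes every value $u\in[\delta_1,\omega]$. The values it takes at points where $|h'|<t^5$ form a set of measure at most $2\ell t^5\le\delta_1$. For every other $u\in[\delta_1,\omega]$, replacing $b_i$ by $b_i-\varsigma u$ puts the data in $V_3$. Applying Lemma 2(i) to the $2m$ pairs $(i,\varsigma)$ gives

$$\mathrm P(V_2\setminus V_3)\le2m\cdot2\delta_1\,(1/\omega+1/\sigma)\le8T^4t.\tag{9}$$

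*Step 6: conclusion.* Let $\theta\in V_3\cap\mathcal A$, and let $\bar x=y(\lambda)$ be a point witnessing $V_3$. Then $G_I(\bar x)=0$, the other components are at least $\tau/2\ge1/\Gamma$, and $\operatorname{dist}(\bar x,X)\le1/T$.

Let $D$ be $C=\mathcal JG_I(\bar x)$ without row $i$ and column $j$. Since $Cy'(\lambda)=h'(\lambda)e_i$ and $y_j'=1$, the Schur complement of $D$ in $C$ equals $h'(\lambda)$. The block inverse formula gives

$$\|C^{-1}\|\le\|D^{-1}\|+\frac{(1+L\|D^{-1}\|)^2}{|h'(\lambda)|}\le10T^6t^{-11}\le\Gamma .$$

Thus $\bar x$ is $\Gamma$-regular. The bound $4T^{-2}$ for the failure of $\mathcal A$ and the bounds (5), (7), (8), (9) sum to less than $1/T$. □

We next show that regular solutions occur throughout most of the solution set. Fix a resolution $\varepsilon\in[1/T,1]$ with $2\varepsilon<R$, and put $\eta=\varepsilon/\sqrt n$. Let $z$ be uniform on $[-\eta,0]^n$ and independent of $\theta$. The *cells* are the cubes

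$$Q_c=c+z+[0,\eta]^n,\qquad c\in\eta\mathbb Z^n,\quad \|c\|\le R-\varepsilon .$$

They have diameter $\varepsilon$, lie in $B(0,R)$ and cover $B(0,R-2\varepsilon)$.

Put $T_1=T^9$ and $\Gamma_1=T_1^{240}$. Call a cell *possible* if it contains a point with $\|\min G(x)\|\le1/\Gamma_1$. Call it *regular* if it contains the ball $B(\bar x,1/T_1)$ for some $\Gamma_1$-regular solution $\bar x$. Every regular cell is possible.

**Theorem 6.** *Suppose Assumption 1 and (3) hold. With probability at least $1-1/T$ over $(\theta,z)$, all but a fraction at most $1/T$ of the possible cells are regular.*

*Proof.* We first show that, for each fixed family $\mathcal B$ of cell indices,

$$\mathrm P(\mathcal B\text{ contains a possible cell but no regular cell})\le2T^{-6}.\tag{10}$$

Fix $\theta$, put $\beta=2/T_1$, and number the $2n$ faces of a cube. Let $W_l$ be the event that some cell of $\mathcal B$ contains a point with $\|\min G(x)\|\le1/\Gamma_1$ at distance at least $\beta$ from its first $l$ faces.

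Suppose $W_{l-1}$ holds and $W_l$ fails, and let face $l$ be orthogonal to $e_j$. A witness for $W_{l-1}$ is within $\beta$ of that face. Shift $z_j$ so that the face moves outward by any amount in $[\beta,\eta/2]$. The witness is then at distance at least $\beta$ from both this face and the opposite one, so $W_l$ holds. Thus, with the other coordinates of $z$ fixed, no two exceptional values of $z_j$ differ by an amount in $[\beta,\eta/2]$. These values have probability at most $2\beta/\eta$. Hence

$$\mathrm P(W_0\setminus W_{2n})\le4n\beta/\eta\le T^{-6}.$$

Now fix $z$. Apply Theorem 5, with $T_1$ in place of $T$, to the union $X$ of the cells of $\mathcal B$, each shrunk by $\beta$ on every side. A $\Gamma_1$-regular solution within $1/T_1$ of $X$ makes a cell of $\mathcal B$ regular. This proves (10).

Let $P$ and $P'$ be the numbers of possible and regular cells. Form $\mathcal B$ by keeping each index independently with probability $p$. Averaging (10) gives

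$$\mathbb E\big[(1-p)^{P'}-(1-p)^P\big]\le2T^{-6}.$$

The expression in brackets is nonnegative. If $P\ge1$ and $1/(4P)\le p\le1/(2P)$, it is at least

$$(P-P')\,p\,(1-p)^P\ge\frac{P-P'}{8P}.$$

There are at most $T^{3T}$ cells, so such a $p$ occurs among the numbers $2^{-l}$, $1\le l\le T^2$. Summing over these values, and reading $0/0$ as $0$, we get

$$\mathbb E\big[(P-P')/P\big]\le16T^{-4}\le T^{-2}.$$

Markov's inequality completes the proof. □

We now return to sampling. The perturbation $\theta$ is drawn once and then held fixed. The map $f$ and the law of $\xi$ may depend on it in any way, provided $\mathbb E[f(\cdot,\xi)]=G$.

**Assumption 2.** The map $f(x,\cdot)$ is measurable for each $x$. On $B(0,R+1)$, the error $f(\cdot,\xi)-G$ is bounded in norm by $\kappa(\xi)$ and is $\kappa(\xi)$-Lipschitz, where $\mathbb E[\kappa(\xi)^2]\le\nu^2$ and $\nu>0$.

Write $\Delta_N=\sup_{x\in B(0,R+1)}\|\widehat G_N(x)-G(x)\|$.

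**Theorem 7.** *Suppose Assumptions 1 and 2 and (3) hold, and fix a compact set $X\subset B(0,R)$. There is an absolute constant $c_0$ such that $\mathbb E\Delta_N\le c_0T^2\nu/\sqrt N$, and $\Delta_N\to0$ w.p.1. Put*

$$N_0=\big\lceil(c_0T^3\Gamma_1^4\nu)^2\big\rceil,$$

*which is polynomial in $T$ and $\nu$. For $(\theta,z)$ outside a set of probability at most $2/T$, the following statements hold simultaneously for all $N\ge N_0$, with probability at least $1-1/T$ over the sample.*

*(a) If (1), or one of the problems (2) with $N\ge N_0$, has a solution in $X$, then (1) has a solution $\bar x$ within $1/T$ of $X$, and each of these SAA problems has a solution $x_N$ with*

$$\|x_N-\bar x\|\le2\Gamma_1\Delta_N .$$

*In particular, $x_N\to\bar x$.*

*(b) Among the cells containing a solution of (1) or of (2), all but a fraction at most $1/T$ contain solutions of both.*

*(c) If (1) has fewer than $T-1$ solutions in $B(0,R)$, then the solutions of (1) and (2) occupy exactly the same cells.*

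*Proof.* We use the bracketing inequality [16, Theorem 2.14.2]. For a class of functions with envelope $\kappa$, it bounds the expected uniform error of the sample mean by an absolute constant times

$$\frac{\|\kappa\|_{L^2}}{\sqrt N}\int_0^1\sqrt{1+\log N_{[\,]}(u\|\kappa\|_{L^2})}\,du,$$

where $N_{[\,]}$ is the $L^2$ bracketing number. For each component of $f(x,\cdot)-G(x)$, a $(u/2)$-net of the ball gives at most $(5T/u)^n$ brackets of the required width. The integral is therefore at most $T$. Summing over the $m$ components bounds $\mathbb E\Delta_N$ as stated.

The sequence $\Delta_N$ is a reversed submartingale, since it is the norm of a sample mean. Doob's inequality gives

$$\mathrm P\Big(\sup_{N\ge N'}\Delta_N>u\Big)\le\frac{\mathbb E\Delta_{N'}}{u}\qquad(u>0,\ N'\ge1).$$

Thus $\Delta_N\to0$ w.p.1. Also, with probability at least $1-1/T$, we have $\Delta_N\le\Gamma_1^{-4}$ for all $N\ge N_0$. We work on this event and record two facts.

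First, every solution $x\in B(0,R)$ of (2) satisfies $\|\min G(x)\|\le\Delta_N\le1/\Gamma_1$.

Second, let $\bar x\in B(0,R+1/T)$ be a $\Gamma_1$-regular solution with basis $I$. Put $C=\mathcal JG_I(\bar x)$ and $r=2\Gamma_1\Delta_N$. On $B(0,r)$, the continuous map

$$y\mapsto y-C^{-1}(\widehat G_N)_I(\bar x+y)$$

has norm at most $\Gamma_1(\Delta_N+Hr^2/2)\le r$. By Brouwer's theorem it has a fixed point $y$. At $x_N=\bar x+y$, the components of $\widehat G_N$ in $I$ vanish, and the others are at least

$$1/\Gamma_1-\Gamma_1r-Hr^2/2-\Delta_N>0 .$$

So $x_N$ solves (2), and $\|x_N-\bar x\|\le r<1/T_1$.

Now exclude the exceptional events of Theorem 6 and of Theorem 5, the latter applied with $T_1$. Statement (a) follows from the two facts. They also show that every cell containing a solution of either problem is possible, and that every regular cell contains solutions of both. This gives (b).

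For (c), distinct regular cells contain distinct solutions of (1), so $P'<T-1$. If some possible cell were not regular, the fraction of such cells would be at least $1/(P'+1)>1/T$, a contradiction. □

## 3. Test Examples

The following examples are worked out exactly. The first shows that positive definiteness cannot replace the perturbation.

**Example 1.** Let $\xi$ be standard normal, and consider $\min\{M_1x+\mathbb E[q_1],\,M_2x+\mathbb E[q_2],\,x\}=0$ with

$$M_1=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\quad M_2=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\quad q_1=\begin{pmatrix}\xi\\0\end{pmatrix},\quad q_2=\begin{pmatrix}0\\\xi\end{pmatrix}.$$

Both matrices are symmetric positive definite, and $\bar x=0$ is a solution. Let $\bar\xi_N$ be the sample mean. An SAA solution must satisfy

$$x_1-x_2+\bar\xi_N\ge0,\qquad x_2-x_1+\bar\xi_N\ge0 .$$

So none exists when $\bar\xi_N<0$, which happens infinitely often w.p.1. This contradicts Theorem 3 of [18]. The generalized Jacobian contains matrices whose rows come from different blocks, and here row 1 of $M_1$ and row 2 of $M_2$ are linearly dependent.

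The second example shows that Theorem 5 fails for constant perturbations.

**Example 2.** Let $k=1$, $F_1(x)=x_1$ and $F_i(x)=x_i-K\sin x_{i-1}$ for $i\ge2$, so that we may take $H=K+1$. Let $A=0$ and let $b$ be standard normal. The equation $F(x)+b=0$ has exactly one solution $\bar x$, and $\|\bar x\|\le(K+2)\sqrt n$ with probability tending to one. Entry $(n,1)$ of $\mathcal JF(\bar x)^{-1}$ is

$$Y=\prod_{i<n}K\cos\bar x_i .$$

The constant $c_1=\sup_a\mathbb E|\cos(a+b_1)|^{-1/2}$ is finite. Given the earlier coordinates, $\bar x_i$ is normal with variance one. Hence $\mathbb E|Y|^{-1/2}\le(c_1/\sqrt K)^{n-1}$. For $K=8c_1^2$, Markov's inequality shows that $\|\mathcal JF(\bar x)^{-1}\|\ge2^{n-1}$ with probability at least $1-2^{1-n}$.

The last example shows that the exceptional fraction in Theorem 7(b) cannot be zero.

**Example 3.** Let $n$ be large, $k=3$ and $\sigma=n^{-2}$, with

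$$F^1(x)=x,\qquad F^2(x)=(1,\dots,1)^T-x,\qquad F^3(x)=(1,\dots,1,0)^T .$$

The last component $G_m$ is then a centered Gaussian affine function. Condition on the other rows of $(A,b)$. With probability tending to one, each has absolute sum at most $1/10$.

In that case, whatever $G_m$ is, the first $n-1$ coordinates of every solution are within $1/9$ of $0$ or $1$. All solutions lie on $2^{n-1}$ segments $[x^S,y^S]$, indexed by $S\subset\{1,\dots,n-1\}$, at mutual distance at least $7/9$. The endpoints satisfy $G^1_n(x^S)=0$ and $G^2_n(y^S)=0$, and they do not depend on $G_m$. The point $x^S$ is a solution exactly when $G_m(x^S)\ge0$.

Put $\gamma=\sigma2^{-n}$, and let $Y$ count the sets $S$ with

$$0\le G_m(x^S)\le\gamma,\qquad G_m(y^S)<0 .$$

At each endpoint, $G_m$ has variance between $\sigma^2$ and $2n\sigma^2$. Two distinct endpoints differ by at least $7/9$ in some coordinate, so the covariance determinant of their two values is at least $(7/9)^2\sigma^4$. The Gaussian density formula gives $\mathbb EY\ge c/\sqrt n$ and $\mathbb E[Y(Y-1)]\le1$. By the Cauchy–Schwarz inequality, $\mathrm P(Y>0)\ge c'/n$. Here $c,c'>0$ are absolute constants.

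Now let $f(x,\xi)=G(x)+\xi e_m$, with $\xi$ standard normal. For each $N\le4^n$ we have $\bar\xi_N<-\gamma$ with probability at least $1/3$. On that event, a segment counted by $Y$ contains a true solution but no SAA solution. Thus, with probability at least $c'/(3n)$, some true solution is at distance at least $7/9$ from every SAA solution, even with $4^n$ samples.

## References

[1] I. Anagnostides, T. Sandholm, Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, arXiv:2410.21636 (2024).

[2] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.*, **35** (2006), 855-881.

[3] P. Bürgisser, F. Cucker, On a problem posed by Steve Smale, *Ann. of Math.*, **174** (2011), 1785-1836.

[4] X. Chen, A. Shapiro, H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM J. Optim.*, **29** (2019), 135-161.

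[5] J. Dunagan, D.A. Spielman, S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, *Math. Program.*, **126** (2011), 315-350.

[6] A.A. Ergür, G. Paouris, J.M. Rojas, Smoothed analysis for the condition number of structured real polynomial systems, *Math. Comp.*, **90** (2021), 2161-2184.

[7] S.A. Goreinov, E.E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, *Contemp. Math.*, **280** (2001), 47-51.

[8] M.S. Gowda, R. Sznajder, The generalized order linear complementarity problem, *SIAM J. Matrix Anal. Appl.*, **15** (1994), 779-795.

[9] G. Gürkan, A.Y. Özge, S.M. Robinson, Sample-path solution of stochastic variational inequalities, *Math. Program.*, **84** (1999), 313-333.

[10] A.J. King, R.T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, *Math. Oper. Res.*, **18** (1993), 148-162.

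[11] T. Lew, R. Bonalli, M. Pavone, Sample average approximation for stochastic programming with equality constraints, arXiv:2206.09963 (2022).

[12] A. Sankar, D.A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.*, **28** (2006), 446-476.

[13] A. Sard, The measure of the critical values of differentiable maps, *Bull. Amer. Math. Soc.*, **48** (1942), 883-890.

[14] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM*, **51** (2004), 385-463.

[15] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.*, **47** (1986), 85-93.

[16] A.W. van der Vaart, J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[17] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495-515.

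[18] J. Zhang, W.-B. Shan, H.-Y. Chi, Convergence analysis of SAA method for a stochastic extended vertical linear complementarity problem, *Int. J. Pure Appl. Math.*, **114** (2017), 603-609.
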